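# How Much Strength Can Edges Borrow? The First-Order Optimal Risk for Gaussian Correlation Matrices with a Hidden, Nearly Block-Diagonal Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variables of a large correlation matrix often form a network whose labels are hidden. We determine to first order how much an estimator can gain from such a network. The data are $n$ Gaussian vectors of dimension $p$. Their correlation matrix $R$ has eigenvalues bounded above and below, has off-diagonal rows of squared norm at most $p^{o(1)}/n$, and is nearly block diagonal in an unknown order, with blocks of size $p^{o(1)}$. Examples include communities with singletons, hidden bands and planar networks. Each pair of variables has a *strength*, defined through multivariate mutual information. The smallest squared Frobenius risk of a permutation-equivariant estimator is the sum of $R_{ij}^2$ over the pairs of strength below $(\log p)/n$, up to $o(p\log p/n)$ and the contribution of pairs at the threshold. This holds matrix by matrix, even for an oracle that knows $R$ up to relabeling. A penalized likelihood attains the risk when the blocks come from a family of small entropy. When blocks of bounded size suffice and $n\gtrsim\log p$, thresholding the sample strengths attains it to any fixed accuracy in polynomial time.

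*Keywords*: compound decision, correlation matrix, latent network, principal partition, sharp threshold, thresholding.

## 1 Introduction

Let $X$ be an $n\times p$ data matrix whose rows are independent $N(0,R)$ vectors, where $R$ is a correlation matrix. We wish to estimate $R$ and to select its edges, the pairs with $R_{ij}\ne0$, when the order of the columns carries no information.

The standard method thresholds each sample correlation separately (Bickel and Levina, 2008; El Karoui, 2008). It attains the minimax rate over classes of sparse matrices (Cai and Zhou, 2012; Rigollet and Tsybakov, 2012). A worst-case rate, however, does not say what can be achieved for a particular matrix whose edges are organized.

Several methods try to learn that organization first. Wagaman and Levina (2009) search for a hidden ordering. Devijver and Gallopin (2018) select a block-diagonal structure by penalized likelihood, and Bunea et al. (2020) find the separation needed to cluster variables. The guarantees in these last two papers are sharp up to constant factors. Chen et al. (2016) propose NICE, which extracts communities and singletons under a parsimony penalty and then thresholds more leniently inside the communities. Their premise is that neighboring edges can borrow strength from one another. Their comparison with universal thresholding treats the communities as given, so it leaves open how much can be borrowed when the network must be learned from the same data.

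We answer this question against the benchmark of compound decision theory: the best estimator that commutes with relabeling, chosen with knowledge of the truth. This benchmark is well understood for a sequence of means (Robbins, 1951; Greenshtein and Ritov, 2009). So is its analogue for covariance estimators that commute with rotations (Ledoit and Péché, 2011). To our knowledge, no formula for it was available for correlation matrices under permutations.

The closest sharp results concern special structures. Dai et al. (2019) treat the alignment of correlated Gaussian pairs, and Ding et al. (2020) treat a hidden nearest-neighbor graph with independent edge noise. Mossel et al. (2023), Lee et al. (2025) and Huleihel (2026) study a known graph planted in an Erdős–Rényi graph. In particular, Lee et al. describe the limiting error by a density decomposition when the planted graph is sufficiently dense. In our problem the weights are arbitrary and unknown, and the sample correlations are dependent.

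We make three contributions. The first two assume a bounded spectrum, a mild bound on the row norms, and approximation by blocks of size $p^{o(1)}$ (Conditions 3.1–3.3).

i) We find the optimal risk to first order. The correlation of a pair can be learned if its strength exceeds $(\log p)/n$, and is lost if its strength is smaller, apart from pairs of negligible total weight. Under a minimum signal condition, the same threshold gives the optimal number of selection errors.

ii) We identify an optimal parsimony penalty. A community $B$ should be scored by its likelihood and charged slightly more than $(|B|-1)\log p$. When the blocks come from a family of small entropy, this matches the oracle.

iii) We give a polynomial-time thresholding rule that is optimal to any fixed accuracy when bounded blocks suffice and $n\gtrsim\log p$. For weak correlations it remains optimal when several community structures and a random sparse background are superposed.

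Section 2 defines strength and the two estimators. Section 3 states the results, Section 4 works out examples, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Methods

Throughout, $V=\{1,\dots,p\}$, $\|\cdot\|$ is the Frobenius norm, and
$$L=\log p,\qquad \gamma=L/n .$$
For $B\subset V$, $R[B]$ is the principal submatrix on $B$. For a partition $P$ with $|P|$ blocks, $R_P$ is $R$ with all entries between different blocks set to zero. We write $Q\le P$ if $Q$ refines $P$, and $P\wedge Q$ for the common refinement. The joint density of $n$ independent $N(0,\Sigma)$ rows is $\varphi_\Sigma$.

### 2.1 The strength of an edge

The total correlation of a set $B$ is $\mathrm{TC}(B)=-\frac12\log\det R[B]$. Cutting $B$ along a partition $Q$ loses the information
$$D_B(Q)=\mathrm{TC}(B)-\sum_{G\in Q}\mathrm{TC}(G)\ge0 .$$
This is the Kullback–Leibler divergence between the law of the variables in $B$ and the product of its marginals on the parts of $Q$. We write $D=D_V$. Define
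$$\kappa(B)=\min_{Q:\,|Q|\ge2}\frac{D_B(Q)}{|Q|-1},\qquad s_{ij}=\max_{B\ni i,j}\kappa(B).$$
We call $s_{ij}$ the *strength* of the pair. Let $s^{(m)}_{ij}$ be the same maximum restricted to $|B|\le m$. A pair taken alone has strength $s^{(2)}_{ij}=-\frac12\log(1-R_{ij}^2)$, so $s_{ij}-s_{ij}^{(2)}$ is the amount it borrows.

The quantity $\kappa$ is not new. It arises in secret key agreement (Csiszár and Narayan, 2004), and it is the multivariate mutual information that Chan et al. (2016) proposed as a clustering criterion. Their clusters form the principal sequence of partitions of Narayanan (1991). For weak correlations, $2\kappa(B)$ is approximately the strength, in the sense of Cunningham (1985), of the graph on $B$ with capacities $R_{ij}^2$. Our contribution is its statistical meaning.

### 2.2 Parsimonious estimation by penalized likelihood

A *dictionary* consists of finite sets $\mathcal N_1=\{1\},\mathcal N_2,\dots,\mathcal N_k$, where $\mathcal N_b$ contains $b\times b$ correlation matrices and is closed under relabeling. A *candidate* $(P,T)$ is a partition $P$ of $V$ together with a matrix $T=T_P$ whose blocks lie in the dictionary. For fixed $\varepsilon\in(0,1)$, let
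$$(\widehat P,\widehat R)\in\arg\max_{(P,T)}\Big\{\log\varphi_T(X)-(1+\varepsilon)L\sum_{B\in P}(|B|-1)\Big\},\tag{1}$$
with ties broken uniformly at random. Singletons cost nothing, and the number of communities is not specified.

### 2.3 Strength-based thresholding

Let $S=X^\top X/n$, and let $\widehat s^{(m)}_{ij}$ be $s^{(m)}_{ij}$ computed from the correlation matrix of $S$. For fixed $m\ge2$ and $\delta>0$, set $\widetilde R_{ii}=1$ and
$$\widetilde R_{ij}=S_{ij}\,\mathbf 1\big\{\widehat s^{(m)}_{ij}>(1+\varepsilon)\gamma,\ \ |S_{ij}|>\delta\sqrt\gamma\big\}.\tag{2}$$
As in NICE, a pair inside a detected community faces only a lenient threshold on its own magnitude. The rule takes $O(np^2+p^m)$ operations.

## 3 Theoretical Results

For a permutation $\pi$, let $R^\pi$ be the relabeled matrix, $R^\pi_{\pi(i)\pi(j)}=R_{ij}$. The *oracle risk* is
$$\mathcal R^*(R)=\inf_{\check R}\frac1{p!}\sum_\pi \mathrm E_{R^\pi}\|\check R(X)-R^\pi\|^2 ,$$
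where $\check R$ may depend on $R$ but not on $\pi$. The infimum is attained by the posterior mean, which is equivariant. Thus $\mathcal R^*(R)$ is also the smallest risk at $R$ of any permutation-equivariant estimator. Put
$$\Psi(t)=\sum_{i\ne j}R_{ij}^2\,\mathbf 1\{s_{ij}\le t\},\qquad F_t(P)=D(P)+t\,(p-|P|),\qquad g_t(P)=F_t(P)-\min F_t .$$
Limits are taken as $p\to\infty$, with $n$ and $R$ depending on $p$. Unless stated otherwise, $c,C,C_0$ are positive constants depending only on the constant $M$ below.

### 3.1 Conditions

**Condition 3.1.** The eigenvalues of $R$ lie in $[1/M,M]$ for a fixed $M$. We call any symmetric matrix with this property *admissible*.

**Condition 3.2.** $n\max_i\sum_{j\ne i}R_{ij}^2\le p^{o(1)}$.

**Condition 3.3.** There is a partition $P_0$ with blocks of size at most $k=p^{o(1)}$ such that $R_0:=R_{P_0}$ satisfies $\|R-R_0\|^2=o(p\gamma)$.

**Condition 3.4.** The dictionary consists of admissible matrices, and $|\mathcal N_b|\le e^{hb}$ with $h=o(L)$. For each subset $B$ of a block of $P_0$, some $T\in\mathcal N_{|B|}$ has $\|T-R[B]\|^2\le|B|/n$.

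Condition 3.2 follows from Condition 3.1 when $n=p^{o(1)}$. For arbitrary $n$, it holds if each row has $p^{o(1)}$ nonzero off-diagonal entries, each of order $\sqrt\gamma$.

Given Condition 3.2, Condition 3.3 holds whenever $R$ has bandwidth $p^{o(1)}$ in some hidden order: cut that order into long intervals. It also holds whenever the edges form a planar graph, since deleting $O(p/\sqrt k)$ vertices leaves components of size at most $k$ (Lipton and Tarjan, 1980). The network may therefore be connected.

Condition 3.4 concerns only the estimator (1). Suppose that every block has at most $d$ nonzero entries per row or follows a $d$-factor model, where $d\le k$ and $d\log(nk)=o(L)$. Arbitrary blocks of size at most $d$ are included. Divide the range of the $O(d)$ parameters per variable into cells of width $(2nk)^{-2}$, and keep one admissible matrix from each cell that contains one. After closing under relabeling, this dictionary satisfies Condition 3.4 and depends only on $(n,k,d,M)$.

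### 3.2 Partition and Information Bounds

The first lemma collects Gaussian estimates. Write $\mathrm{KL}(\Sigma,\Sigma')$ for the divergence of $N(0,\Sigma)$ from $N(0,\Sigma')$.

**Lemma 3.1.** Let $\Sigma,\Sigma'$ be admissible, let $X\sim\varphi_\Sigma$, and put $U=\log(\varphi_\Sigma/\varphi_{\Sigma'})(X)$.

(i) $\mathrm{KL}(\Sigma,\Sigma')$, $\|\Sigma-\Sigma'\|^2$ and $\|\Sigma^{-1}-\Sigma'^{-1}\|^2$ are within constant factors of one another. Also $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le C\|\Sigma-\Sigma'\|$.

(ii) $\mathrm Ee^{-aU}\le\exp\{-a(1-C_0a)\mathrm EU\}$ for $0<a\le1/2$, where $C_0\ge1$.

(iii) $\mathrm E\exp\{-U/2+cn\|\Sigma-\Sigma'\|^2+c\|X(\Sigma^{-1}-\Sigma'^{-1})\|^2\}\le1$.

Part (i) of the next lemma is essentially known (Narayanan, 1991; Chan et al., 2016). We also need to control approximate minimizers.

**Lemma 3.2.** Suppose Condition 3.1 holds. Let $t,u>0$ and let $Q$ be any partition of $V$.

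(i) $F_t$ has a minimizer $P_t$ in which $i\ne j$ share a block exactly when $s_{ij}>t$. Moreover $\min F_t\le pt$ and $\Psi(t)\le Cpt$.

(ii) If $u>t$, the sum of $R_{ij}^2$ over the pairs with $s_{ij}>u$ that $Q$ separates is at most $C\frac{u}{u-t}g_t(Q)$.

(iii) If $u<t$, the sum of $R_{ij}^2$ over the pairs with $s_{ij}\le u$ that $Q$ joins is at most $C\frac{u}{t-u}g_t(Q)$.

(iv) $g_t(P_t\wedge Q)\le C\|R-R_Q\|^2$.

**Lemma 3.3.** Under Conditions 3.1–3.3, some dictionary depending on $R$ satisfies Condition 3.4.

In the remaining lemmas, $\pi$ is a uniform permutation. Given $\pi$, the rows of $X$ are $N(0,\Sigma_\pi)$ for a family of admissible matrices $\Sigma_\pi$. For a symmetric matrix $A$ with zero diagonal, we introduce auxiliary observations
$$Y_{ij}=A^\pi_{ij}+Z_{ij},\qquad i<j,$$
with independent standard normal noise $Z_{ij}$. Mutual information is denoted by $\mathcal I$.

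**Lemma 3.4.** Replacing $(\Sigma_\pi)$ by another admissible family $(\Sigma'_\pi)$ changes $\mathcal I(\pi;X,Y)$ by at most $C\sqrt{npL}\,\max_\pi\|\Sigma_\pi-\Sigma'_\pi\|$.

**Lemma 3.5.** Suppose Conditions 3.1–3.3 hold and $\max_\pi\|\Sigma_\pi-R^\pi\|^2=o(p\gamma)$. Then, uniformly over $A$ with $A=A_{P_0}$,
$$\mathcal I(\pi;X,Y)\ge\min_{Q\le P_0}\Big\{nF_\gamma(Q)+\tfrac14\|A-A_Q\|^2\Big\}-o(pL).$$
Furthermore, $\mathcal I(\pi;X)=n\min F_\gamma+o(pL)$.

**Lemma 3.6.** Under the assumptions of Lemma 3.5, let $A$ be any symmetric matrix with zero diagonal and $|A_{ij}|\le|R_{ij}|$. For fixed $\varepsilon\in(0,1)$, every estimator satisfies
$$\mathrm E\|\check A(X)-A^\pi\|^2\ge\sum_{i\ne j}A_{ij}^2\,\mathbf 1\{s_{ij}\le(1-\varepsilon)\gamma\}-o(p\gamma).$$
If $A$ is supported on pairs with $s_{ij}\le(1-\varepsilon)\gamma$, then $\mathrm E\|\mathrm E[A^\pi\mid X]\|^2=o(p\gamma)$.

### 3.3 Optimal Estimation and Selection

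**Theorem 1 (Optimal risk).** Suppose Conditions 3.1–3.3 hold. For every fixed $\varepsilon\in(0,1)$,
$$\Psi\big((1-\varepsilon)\gamma\big)-o(p\gamma)\ \le\ \mathcal R^*(R)\ \le\ \Psi\big((1+\varepsilon)\gamma\big)+o(p\gamma).$$
If Condition 3.4 also holds, the estimator (1) satisfies
$$\mathrm E\|\widehat R-R\|^2\le\Psi\big((1+2\varepsilon)\gamma\big)+o(p\gamma).$$

In particular, suppose $\Psi(x\gamma)/(p\gamma)$ converges to a function $\psi(x)$ that is continuous at $1$. Then $\mathcal R^*(R)/(p\gamma)\to\psi(1)$.

For a rule that selects unordered pairs, let FP and FN be its numbers of false positives and false negatives. Let $N(t)$ be the number of edges with $s_{ij}\le t$.

**Theorem 2 (Optimal selection).** Suppose Conditions 3.1–3.3 hold and every edge has $|R_{ij}|\ge c_0\sqrt\gamma$ for a fixed $c_0>0$. Fix $\varepsilon\in(0,1)$.

(i) Every equivariant rule has $\mathrm E(\mathrm{FP}+\mathrm{FN})\ge N((1-\varepsilon)\gamma)-o(p)$. If it selects $O(p)$ pairs in expectation, then in expectation it finds only $o(p)$ edges of strength at most $(1-\varepsilon)\gamma$.

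(ii) Under Condition 3.4, the rule $\{|\widehat R_{ij}|>c_0\sqrt\gamma/2\}$ has $\mathrm E\,\mathrm{FP}=o(p)$ and $\mathrm E\,\mathrm{FN}\le N((1+2\varepsilon)\gamma)+o(p)$.

### 3.4 Strength-Based and Universal Thresholding

The first bound in the next theorem needs no block structure.

**Theorem 3 (Polynomial time).** Suppose Conditions 3.1 and 3.2 hold and $n\ge L/M$. For fixed $m\ge2$, $\varepsilon\in(0,1)$ and $\delta>0$, the rule (2) satisfies
$$\mathrm E\|\widetilde R-R\|^2\le\sum_{i\ne j}R_{ij}^2\,\mathbf 1\{s_{ij}^{(m)}\le(1+2\varepsilon)\gamma\}+5\sum_{i\ne j}\min(R_{ij}^2,\delta^2\gamma)+o(p\gamma).$$
If some partition $P$ with blocks of size at most $m$ has $\|R-R_P\|^2\le\eta p\gamma$, the right side is at most
$$\Psi\big((1+3\varepsilon)\gamma\big)+C(\eta/\varepsilon+m\delta^2)\,p\gamma+o(p\gamma).$$

Chen et al. (2016) also allow randomly placed edges outside the communities, and such edges can violate Condition 3.3. The next theorem covers a model of this kind. One layer may hold the communities, while others are matchings that together form a random sparse background.

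**Theorem 4 (Superposed networks).** Fix $m\ge2$, $J$, $\varepsilon\in(0,1)$ and $\delta>0$, and suppose $\gamma\to0$. Let $R^{(1)},\dots,R^{(J)}$ be block-diagonal correlation matrices with blocks of size at most $m$ and off-diagonal entries at most $M\sqrt\gamma$ in absolute value. Let $\Psi_l$ be the function $\Psi$ of $R^{(l)}$. For independent uniform permutations $\pi_l$, put
$$R=I+\sum_{l=1}^J(R^{(l)}-I)^{\pi_l}.$$
Every estimator, even one that knows $R^{(1)},\dots,R^{(J)}$, has average risk at least $\sum_l\Psi_l((1-\varepsilon)\gamma)-o(p\gamma)$. The rule (2) has average risk at most $\sum_l\Psi_l((1+2\varepsilon)\gamma)+5Jm\delta^2p\gamma+o(p\gamma)$.

By contrast, rules that treat pairs separately borrow nothing.

**Proposition 5.** Suppose each row of $R$ has at most $p^{o(1)}$ nonzero entries, and fix $\varepsilon\in(0,1)$. Any estimator that applies one fixed function to each pair of columns of $X$ has risk at least
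$$(1-o(1))\sum_{i\ne j}R_{ij}^2\,\mathbf 1\{s^{(2)}_{ij}\le(1-\varepsilon)\gamma\}-o(p\gamma).$$

## 4 Examples

### 4.1 Communities and singletons

Let a positive fraction of the variables lie in mutually independent communities of fixed size $b$. Let the correlation within a community be $\rho>0$, bounded away from $1$, and let the other variables be singletons. A subset of $a$ members of a community has total correlation
$$\tau(a)=-\tfrac12\log\{1+(a-1)\rho\}-\tfrac12(a-1)\log(1-\rho).$$
Since $\tau$ is convex and $\tau(1)=0$, we have $\tau(a)\le(a-1)\tau(b)/(b-1)$. It follows that every edge has strength $\tau(b)/(b-1)$.

By Theorem 2, the sharp sample size is
$$n^*=\frac{(b-1)\log p}{\tau(b)}.$$
At any fixed multiple of $n^*$ above one, the edges can be selected with $o(p)$ errors. At any fixed multiple below one, an equivariant list of $O(p)$ pairs contains only $o(p)$ edges.

By Proposition 5, entrywise rules need at least $\log p/s^{(2)}$ samples, to first order, to improve on the identity matrix. The ratio of this number to $n^*$ tends to $b/2$ as $\rho\to0$. For $b=15$ and $\rho=0.5$, values used in the simulations of Chen et al. (2016), the two strengths are $0.272$ and $0.144$, and the ratio is $1.89$.

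### 4.2 Markov trees

Suppose the variables are Markov with respect to a tree. The two sides of a tree edge $e$ have mutual information $s_e^{(2)}$, so $\kappa(B)\le s^{(2)}_e$ whenever $B$ meets both sides. With Lemma 3.2(i), this shows that $s_{ij}$ is the minimum of $s_e^{(2)}$ along the path from $i$ to $j$. Tree edges borrow nothing. A distant pair inherits the strength of its weakest link, however small its own correlation is.

### 4.3 A stationary sequence in hidden order

Let $R$ be a relabeled Toeplitz matrix. Let its spectral density $f$ be fixed, nonconstant, bounded above and away from zero, and of mean one. Put
$$s_f=-\frac1{4\pi}\int_{-\pi}^{\pi}\log f .$$
This is the mutual information between one variable and its whole past. The chain rule gives $\mathrm{TC}(B)\le s_f(|B|-1)$ for every $B$. Hence all strengths are at most $s_f$, and $\min F_{s_f}\ge\mathrm{TC}(V)$.

Szegő's theorem gives $\mathrm{TC}(V)=ps_f+o(p)$, so $g_{s_f}(\{V\})=o(p)$. By Lemma 3.2(iii), $\Psi(u)=o(p)$ for each fixed $u<s_f$.

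Now let $n/\log p\to\alpha\in(0,\infty)$. Condition 3.3 holds with intervals of slowly growing length, because the correlations are square summable. Theorem 1 gives
$$\mathcal R^*(R)=\begin{cases}o(p),&\alpha s_f>1,\\ \|R-I\|^2-o(p),&\alpha s_f<1.\end{cases}$$
The correlations at all fixed lags thus become estimable together, at $n=\log p/s_f$, although the order is unknown.

## 5 Discussion and Conclusion

Under our conditions, the idea that edges borrow strength has an exact form. The threshold $(\log p)/n$ is the same as for an isolated pair, and the network changes only the quantity that is compared with it. Joining $r$ groups of variables costs $(r-1)\log p$ in description length. The join can be learned when the sample information across every such cut pays that cost.

The results have several limits.

- They are first-order statements, with error $o(p\log p/n)$ or $o(p)$ edges. They do not give the threshold for selecting every edge correctly.
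- They assume Gaussian data and a bounded spectrum, which excludes growing communities with constant correlation.
- They do not cover communities of polynomial size, whose description length is different.
- For networks that cannot be cut into small pieces, optimality is proved only in the model of Theorem 4.
- We give no efficient algorithm for (1), and the exponent in the running time of (2) grows with the required accuracy.

## A Appendix

We use the following identity repeatedly. If $Q\le P$ and $T=T_Q$, then
$$\mathrm{KL}(R_P,T)=D(Q)-D(P)+\mathrm{KL}(R_Q,T).$$
Every $R_P$ is admissible. Taking $T=R_Q$ and using Lemma 3.1(i) therefore gives
$$c\|R_P-R_Q\|^2\le D(Q)-D(P)\le C\|R_P-R_Q\|^2\qquad(Q\le P).\tag{3}$$

### A.1 Proof of Lemma 3.1

Let $\lambda_j\in[M^{-2},M^2]$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. Then $\sum(\lambda_j-1)^2$ is within constant factors of $\|\Sigma-\Sigma'\|^2$. Hence so are
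$$\mathrm{KL}(\Sigma,\Sigma')=\tfrac12\sum(\lambda_j-1-\log\lambda_j)\quad\text{and}\quad\beta:=\tfrac12\sum\log\frac{1+\lambda_j}{2\sqrt{\lambda_j}}.$$
Put $K=\Sigma^{-1}-\Sigma'^{-1}=\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}$. The matrix $H=\Sigma^{1/2}-\Sigma'^{1/2}$ solves $\Sigma^{1/2}H+H\Sigma'^{1/2}=\Sigma-\Sigma'$. These two identities complete (i).

For (ii),
$$\log \mathrm Ee^{-aU}=\tfrac n2\sum\big[a\log\lambda_j-\log\{1+a(\lambda_j-1)\}\big].$$
Now use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

For (iii), we have $(\varphi_\Sigma\varphi_{\Sigma'})^{1/2}=e^{-n\beta}\varphi_{\bar\Sigma}$, where $\bar\Sigma=2(\Sigma^{-1}+\Sigma'^{-1})^{-1}$ is admissible. If $4cM^3\le1$, then under $\varphi_{\bar\Sigma}$,
$$\mathrm Ee^{c\|XK\|^2}=\det(I-2cK\bar\Sigma K)^{-n/2}\le e^{2cMn\|K\|^2}.$$
For small $c$, the factor $e^{-n\beta}$ absorbs both this bound and $e^{cn\|\Sigma-\Sigma'\|^2}$. ∎

### A.2 Proof of Lemma 3.2

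Suppose a set $B$ meets $r$ blocks of a partition $P$. Let $P|_B$ be the induced partition of $B$, and let $P\vee B$ be $P$ with those $r$ blocks merged. Discarding variables cannot increase a divergence, so
$$D(P)-D(P\vee B)\ge D_B(P|_B).\tag{4}$$

(i) Let $P_t$ be a minimizer of $F_t$ with the most blocks. Each of its nonsingleton blocks has $\kappa>t$, since otherwise it could be split without increasing $F_t$. If $B$ meets $r\ge2$ blocks, then minimality and (4) give
$$D_B(P_t|_B)\le t(r-1),\tag{5}$$
so $\kappa(B)\le t$. This identifies the blocks of $P_t$. Finally, by (3),
$$c\Psi(t)\le D(P_t)\le\min F_t\le F_t(\{V\})\le pt.$$

(ii) Starting from $Q$, apply the operation $\vee B$ for each block $B$ of $P_u$ in turn, and call the result $Q'$. By (4), a step that merges $r$ blocks lowers $D$ by some $x\ge u(r-1)$. It therefore lowers $F_t$ by at least $(1-t/u)x$. Summing over the steps,
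$$g_t(Q)\ge(1-t/u)\{D(Q)-D(Q')\}.$$
Since $P_u\le Q'$, the claim follows from (3).

(iii) Put $Q'=Q\wedge P_u$ and $x=D(Q')-D(Q)$. Summing (5), at level $u$, over the blocks of $Q$ gives $x\le u(|Q'|-|Q|)$. Thus
$$g_t(Q)\ge F_t(Q)-F_t(Q')=t(|Q'|-|Q|)-x\ge(t/u-1)x,$$
and (3) applies again.

(iv) By (3), $g_t(P_t\wedge Q)\le D(P_t\wedge Q)-D(P_t)\le C\|R_{P_t}-R_{P_t\wedge Q}\|^2\le C\|R-R_Q\|^2$. ∎

### A.3 Proof of Lemma 3.3

By Condition 3.2, $\sqrt n|R_{ij}|\le e^{w}$ for $i\ne j$, where $1\le w=o(L)$. Choose $m\to\infty$ so slowly that $m(w+\log m)=o(L)$. Consider the matrices $R[B]$ with $B$ inside a block of $P_0$ and $|B|=b$.

For $b>m$, keep all of them. There are at most $pk^b\le\exp\{b(L/m+\log k)\}$.

For $b\le m$, divide the range of each off-diagonal entry into intervals of length $(bn)^{-1/2}$, and keep one matrix from each occupied cell. A cell has squared diameter at most $b/n$. There are at most $\exp\{Cb\,m(w+\log m)\}$ cells.

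Closing under relabeling adds at most $\log k$ to $h$. ∎

### A.4 Proof of Lemma 3.4

The argument is related to the Wasserstein continuity of entropy (Polyanskiy and Wu, 2016). For $u\in[0,1]$, put $\Sigma_{\pi,u}=(1-u)\Sigma_\pi+u\Sigma_\pi'$ and $\Omega_\pi=\Sigma_{\pi,u}^{-1}$. Let $X_u=\xi\Sigma_{\pi,u}^{1/2}$, where $\xi$ is a standard Gaussian matrix. With $w_u$ the posterior probability, the information equals
$$\mathcal I(u)=\log p!+\mathrm E\log w_u(\pi\mid X_u,Y).$$
The integrand and its derivative grow at most quadratically in the Gaussian variables, so we may differentiate under the expectation.

The explicit dependence of $w_u$ on $u$ contributes zero, because posterior probabilities sum to one. Let $\sigma$ be drawn from the posterior, independently of $\pi$ given the data. The dependence through $X_u$ gives
$$\mathcal I'(u)=-\mathrm E\big\langle X_u(\Omega_\pi-\Omega_\sigma),\ \partial_uX_u\big\rangle .$$
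By Lemma 3.1(i), $\mathrm E\|\partial_uX_u\|^2\le Cn\max_\pi\|\Sigma_\pi-\Sigma'_\pi\|^2$.

Let $\ell_\sigma$ be the likelihood of $(X_u,Y)$ under $\sigma$. For fixed $\pi$ and $\sigma$, the variable
$$(\ell_\sigma/\ell_\pi)^{1/2}\exp\{c\|X_u(\Omega_\pi-\Omega_\sigma)\|^2\}$$
has mean at most one. This follows from Lemma 3.1(iii), since the independent factor from $Y$ also has mean at most one. Bound its value at the random $\sigma$ by the sum over all permutations, and apply Jensen's inequality:
$$\tfrac12\mathrm E\log(\ell_\sigma/\ell_\pi)+c\,\mathrm E\|X_u(\Omega_\pi-\Omega_\sigma)\|^2\le\log p!\le pL .$$
The first term vanishes, because $\pi$ and $\sigma$ are exchangeable given the data. Apply the Cauchy–Schwarz inequality to $\mathcal I'(u)$ and integrate over $u$. ∎

### A.5 Proof of Lemma 3.5

By Lemma 3.4 and Condition 3.3, we may take $\Sigma_\pi=R_0^\pi$. By symmetry, we may compute expectations with $\pi$ equal to the identity. Note that $nD(P_0)=o(pL)$ by (3).

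*A counting bound.* For a set or tuple $G$ of variables, let $r(G)$ be the number of blocks of $P_0$ that it meets. For $b\le k$, summing over tuples of $b$ distinct variables,
$$\sum_{\tau}p^{-r(\tau)}\le k^{2b}.\tag{6}$$
Indeed, choose the entries in order. The choices in a new block have total weight at most one, and there are at most $(k-1)^2$ choices in blocks already met.

*Lower bound.* All likelihood ratios below are taken against the model in which every entry of $X$ and $Y$ is an independent standard normal. The observations *on* a set $G$ are the columns of $X$ in $G$ and the $Y_{ij}$ with $i,j\in G$. Let $\Lambda(G)$ be the likelihood ratio of their true marginal law. It factorizes over the intersections of $G$ with the blocks of $P_0$. Put
$$\Lambda_Q=\prod_{G\in Q}\Lambda(G),\qquad U_Q=\log(\Lambda_{P_0}/\Lambda_Q).$$

For $B\in P_0$ and an injection $\tau:B\to V$, let $\ell_B(\tau)$ be the likelihood ratio of the observations on $\tau(B)$ when block $B$ is placed there. Then $\mathrm E[\ell_B(\tau)/\Lambda(\tau(B))]=1$. By (6),
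$$W_B:=\sum_\tau p^{-r(\tau)}\frac{\ell_B(\tau)}{\Lambda(\tau(B))}\qquad\text{satisfies}\qquad \mathrm EW_B\le k^{2|B|}.$$

Given a permutation $\sigma$, let $Q=\sigma(P_0)\wedge P_0$. Then $\prod_B\Lambda(\sigma(B))=\Lambda_Q$ and $\sum_Br(\sigma(B))=|Q|$. The likelihood ratio of $\sigma$ is therefore
$$\prod_B\ell_B(\sigma|_B)=\Lambda_Q\,p^{|Q|}\prod_Bp^{-r(\sigma(B))}\frac{\ell_B(\sigma|_B)}{\Lambda(\sigma(B))}.$$
Sum over $\sigma$, and drop the requirement that different blocks have disjoint images:
$$\sum_\sigma\prod_B\ell_B(\sigma|_B)\le\max_{Q\le P_0}\big(\Lambda_Qp^{|Q|}\big)\prod_BW_B .$$
The $W_B$ are dependent, but after taking logarithms we can apply Jensen's inequality to each one separately. Since $\log p!\ge pL-p$,
$$\mathcal I(\pi;X,Y)=\mathrm E\log\frac{p!\,\Lambda_{P_0}}{\sum_\sigma\prod_B\ell_B(\sigma|_B)}\ge\mathrm E\min_{Q\le P_0}\{U_Q+(p-|Q|)L\}-p-2p\log k .\tag{7}$$

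We have $\mathrm EU_Q=n\{D(Q)-D(P_0)\}+\frac14\|A-A_Q\|^2$. The bound of Lemma 3.1(ii) holds for $U_Q$, because its independent part from $Y$ is normal with variance twice its mean. There are at most $k^p$ refinements of $P_0$. With $a=\{\log(2k)/L\}^{1/2}\to0$, Jensen's inequality gives
$$\mathrm E\max_{Q\le P_0}\{(1-C_0a)\mathrm EU_Q-U_Q\}\le a^{-1}p\log k=o(pL).\tag{8}$$
The minimum of $\mathrm EU_Q+(p-|Q|)L$ is at most $pL$, by the choice $Q=P_0$. The factor $1-C_0a$ thus costs $o(pL)$, and (7) and (8) prove the lower bound.

*Upper bound.* Take a dictionary satisfying Condition 3.4, which exists by Lemma 3.3. For $t\in[\gamma,2\gamma]$, put $Q^*=P_t\wedge P_0$. Choose a candidate $(Q^*,T^*)$ with $\|T^*-R_{Q^*}\|^2\le p/n$. By Lemma 3.2(iv), for both $\Sigma=R$ and $\Sigma=R_0$,
$$n\,\mathrm{KL}(\Sigma,T^*)+nt(p-|Q^*|)=n\min F_t+o(pL)\le CpL .\tag{9}$$

At most $2^pp^{\,p-q}e^{hp}$ candidates have $q$ blocks: choose the least element of each block, assign the other variables, and choose the matrices. Take $t=\gamma$, and let $\bar\varphi$ be the average of $\varphi_T$ over the candidates with $|Q^*|$ blocks. These include every relabeling of $T^*$. Hence
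$$\mathcal I(\pi;X)\le\mathrm E\log\frac{\varphi_{R_0^\pi}(X)}{\bar\varphi(X)}\le n\,\mathrm{KL}(R_0,T^*)+(p-|Q^*|)L+p(h+1).$$
By (9), this is $n\min F_\gamma+o(pL)$. The lower bound with $A=0$ matches it. ∎

### A.6 Proof of Lemma 3.6

Extracting a squared error from an auxiliary Gaussian channel is a standard device (compare Guo et al., 2005). Let $\omega$ be the sum on the right side of the claim. By Lemma 3.2(i), $\omega\le Cp\gamma$. Since $\|A-A_{P_0}\|^2=o(p\gamma)$, the triangle inequality in $L^2$ lets us assume $A=A_{P_0}$.

By Lemma 3.2(iii), every $Q$ satisfies
$$\|A-A_Q\|^2\ge\omega-(C/\varepsilon)\,g_\gamma(Q).$$
Put $\theta=4\varepsilon n/C$, and apply Lemma 3.5 with $\sqrt\theta A$ in place of $A$. The terms in $g_\gamma(Q)$ cancel, which gives
$$\mathcal I(\pi;Y\mid X)=\mathcal I(\pi;X,Y)-\mathcal I(\pi;X)\ge\theta\omega/4-o(pL).$$
We may assume that $\check A$ is symmetric. Comparing the law of $Y$ given $(X,\pi)$ with the normal law centered at $\sqrt\theta\check A(X)$ gives
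$$\mathcal I(\pi;Y\mid X)\le\tfrac\theta4\,\mathrm E\|\check A-A^\pi\|^2 .$$
Dividing by $\theta/4$ proves the first claim.

For the second claim, take $\check A=\mathrm E[A^\pi\mid X]$. Its risk is $\|A\|^2-\mathrm E\|\check A\|^2$, and here $\omega=\|A\|^2$. ∎

### A.7 Proof of Theorem 1

The lower bound is Lemma 3.6 with $\Sigma_\pi=R^\pi$ and $A=R-I$. The estimator (1) is equivariant. By Lemma 3.3, the upper bound on $\mathcal R^*$ therefore follows from the bound on $\widehat R$, applied with $\varepsilon/2$. It remains to prove that bound.

Let $t=(1+\varepsilon)\gamma$, and take $(Q^*,T^*)$ as in (9).

*Step 1: passage to block-diagonal data.* By definition of the estimator,
$$\log(\varphi_{\widehat R}/\varphi_{T^*})(X)\ge nt(|Q^*|-|\widehat P|).\tag{10}$$
With (9), this gives $\mathrm E\log(\varphi_{\widehat R}/\varphi_R)(X)\ge-CpL$. There are at most $e^{CpL}$ candidates. Summing Lemma 3.1(iii) over them and applying Jensen's inequality, in the manner of Barron and Cover (1991), yields
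$$\mathrm E\|X(\widehat R^{-1}-R^{-1})\|^2\le CpL .$$
The same bound holds with $T^*$ in place of $\widehat R$, by (9) and Lemma 3.1(i). Thus $K=\widehat R^{-1}-T^{*-1}$ satisfies $\mathrm E\|XK\|^2\le CpL$.

Write $X=\xi R^{1/2}$, $X^0=\xi R_0^{1/2}$ and $\Delta=X-X^0$. Then $\mathrm E\|\Delta\|^2\le Cn\|R-R_0\|^2=o(pL)$. Replacing $X$ by $X^0$ on the left side of (10), with $\widehat R$ held fixed, changes that side by at most
$$\|XK\|\,\|\Delta\|+M\|\Delta\|^2 .$$
This has mean $o(pL)$. Using (9) once more,
$$\mathrm E\log(\varphi_{\widehat R}/\varphi_{R_0})(X^0)\ge nt\,\mathrm E(p-|\widehat P|)-n\min F_t-o(pL).\tag{11}$$

*Step 2: false merges do not pay for themselves.* Put $\widehat Q=\widehat P\wedge P_0$, and let $\nu=|\widehat Q|-|\widehat P|$ count the merges across blocks of $P_0$. Define
$$H=\log\frac{\varphi_{\widehat R}(X^0)}{\varphi_{R_{\widehat Q}}(X^0)}=\sum_{B\in\widehat P}\log\frac{\varphi_{\widehat R[B]}(X_B^0)}{\varphi_{R_0[B]}(X_B^0)},$$
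where $X^0_B$ denotes the columns in $B$. The left side of (11) equals $\mathrm E(H-U_{\widehat Q})$, with $U_Q$ defined as in Section A.5 for $A=0$. By (8), and because $n\min F_t\le2pL$,
$$\mathrm EH\ge(1+\varepsilon)L\,\mathrm E\nu+\tfrac n2\,\mathrm Eg_t(\widehat Q)-o(pL).\tag{12}$$

Now let $W(B,T)$ be any positive random variables with mean at most one, indexed by sets with $|B|\le k$ and matrices $T\in\mathcal N_{|B|}$. By (6), the sum
$$\sum_{B,T}W(B,T)\,p^{1-r(B)}(2k^2e^h)^{-|B|}$$
has mean at most $p$. Apply $\log x\le x$ to the terms indexed by $(B,\widehat R[B])$ with $B\in\widehat P$. Since $\sum_{B\in\widehat P}\{r(B)-1\}=\nu$, we obtain
$$\mathrm E\sum_{B\in\widehat P}\log W(B,\widehat R[B])\le L\,\mathrm E\nu+o(pL).\tag{13}$$

First take $W=(\varphi_T/\varphi_{R_0[B]})(X^0_B)$. Then $\mathrm EH\le L\,\mathrm E\nu+o(pL)$, and comparison with (12) gives
$$\mathrm E\nu=o(p),\qquad \mathrm Eg_t(\widehat Q)=o(p\gamma),\qquad \mathrm EH\ge-o(pL).\tag{14}$$
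Next take $W=(\varphi_T/\varphi_{R_0[B]})^{1/2}(X^0_B)\,e^{cn\|T-R_0[B]\|^2}$, which Lemma 3.1(iii) permits. Then (13) and (14) give
$$\mathrm E\|\widehat R-R_{\widehat Q}\|^2=o(p\gamma).\tag{15}$$

*Step 3: conclusion.* By (14) and Lemma 3.2(ii),
$$\mathrm E\sum_{i\ne j}R_{ij}^2\,\mathbf 1\{s_{ij}>(1+2\varepsilon)\gamma,\ \widehat Q\text{ separates }i,j\}=o(p\gamma).\tag{16}$$
Hence $\mathrm E\|R-R_{\widehat Q}\|^2\le\Psi((1+2\varepsilon)\gamma)+o(p\gamma)$. This bound is $O(p\gamma)$, so (15) and the triangle inequality in $L^2$ complete the proof. ∎

### A.8 Proof of Theorem 2

(i) Apply Lemma 3.6 with $A$ equal to $c_0\sqrt\gamma$ times the adjacency matrix of the edges. Let $\check A$ be the same multiple of the adjacency matrix of the selected pairs. The loss is $2c_0^2\gamma(\mathrm{FP}+\mathrm{FN})$, which gives the first claim.

Now restrict $A$ to the edges of strength at most $(1-\varepsilon)\gamma$. If $\mathrm E\|\check A\|^2=O(p\gamma)$, the second part of Lemma 3.6 and the Cauchy–Schwarz inequality give
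$$\mathrm E\langle\check A,A^\pi\rangle=\mathrm E\langle\check A,\mathrm E[A^\pi\mid X]\rangle=o(p\gamma).$$
The left side is $2c_0^2\gamma$ times the expected number of such edges found.

(ii) Consider a false positive, or a missed edge that lies inside a block of $\widehat Q$. Each contributes at least $c_0^2\gamma/4$ to $\|\widehat R-R_{\widehat Q}\|^2$, so by (15) their expected number is $o(p)$. By (16), $\widehat Q$ separates at most $N((1+2\varepsilon)\gamma)+o(p)$ edges in expectation. ∎

### A.9 Proof of Theorem 3

Until the last paragraph of this proof, constants may also depend on $m,\varepsilon,\delta$. For $|B|=b\le m$, let
$$W_B=\max_\Sigma\log(\varphi_\Sigma/\varphi_{R[B]})(X_B)\ge0,$$
where the maximum is over all covariance matrices. Fix $\theta\in(0,1)$. For large $n$, integration of the Wishart density gives
$$\mathrm Ee^{\theta W_B}=\Big(\frac{n}{2e}\Big)^{\theta nb/2}(1-\theta)^{-(1-\theta)nb/2}\,\frac{\Gamma_b((1-\theta)n/2)}{\Gamma_b(n/2)},\tag{17}$$
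where $\Gamma_b$ is the multivariate gamma function. By Stirling's formula this tends to $(1-\theta)^{-b(b+1)/4}$, so it is bounded.

For a partition $Q$ of $B$, let $U$ be the log likelihood ratio of $R[B]$ against $R[B]_Q$. The sample version of $D_B(Q)$ satisfies
$$n\widehat D_B(Q)=U+W_B-\sum_{G\in Q}W_G .\tag{18}$$
Say that a pair *passes* if $\widehat s^{(m)}_{ij}>(1+\varepsilon)\gamma$.

*Strong pairs pass.* Suppose $\kappa(B)>(1+2\varepsilon)\gamma$. Then $\mathrm EU>(1+2\varepsilon)(|Q|-1)L$ for each $Q$ with $|Q|\ge2$. By Lemma 3.1(ii) with a small fixed $a$, we have $U>(1+3\varepsilon/2)(|Q|-1)L$ except with probability $p^{-c}$. By (17), $\sum_GW_G\le\varepsilon L/2$ except with probability $Cp^{-c}$. There are boundedly many $Q$. A pair with $s^{(m)}_{ij}>(1+2\varepsilon)\gamma$ therefore passes except with probability $Cp^{-c}$.

*Few distant pairs pass.* Join $i$ and $j$ when $nR_{ij}^2>1$. By Condition 3.2, this graph has maximum degree $p^{o(1)}$. Call a pair *close* if it is joined by a path of fewer than $m$ edges, and *distant* otherwise. There are at most $p^{1+o(1)}$ close pairs.

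If a distant pair passes through a set $B$, then the graph induced on $B$ has $r\ge2$ components. Let $Q$ be the partition into these components. For each $r$, there are at most $p^{r+o(1)}$ such sets $B$.

If the covariance of $X_B$ were $R[B]_Q$, then (18) would give $n\widehat D_B(Q)\le W_B$. The event $n\widehat D_B(Q)>(1+\varepsilon)(r-1)L$ would then have probability at most $Cp^{-\theta(1+\varepsilon)(r-1)}$.

In fact $\|R[B]-R[B]_Q\|^2\le m^2/n$. Let $\lambda_j$ be the eigenvalues of $R[B]_Q^{-1}R[B]$, and fix $q>1$. Under $R[B]_Q$, for large $n$,
$$\log\mathrm Ee^{qU}=-\tfrac n2\sum_j\big[(q-1)\log\lambda_j+\log\{1-(q-1)(\lambda_j-1)\}\big]=O(1).$$
Apply Hölder's inequality with $q$ large and $\theta$ near one. The true probability of the event is then at most $Cp^{-(1+\varepsilon/2)(r-1)}$. Summing over $B$, the expected number of distant pairs that pass is at most $p^{1-\varepsilon/2+o(1)}$.

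*The risk.* Call a pair *noisy* if $|S_{ij}-R_{ij}|>\delta\sqrt\gamma/2$. Since $\gamma\le M$, Bernstein's inequality shows that each pair is noisy with probability at most $2p^{-c}$. It also gives $\max_{ij}|S_{ij}-R_{ij}|^2\le C\gamma$ except with probability $p^{-10}$. On that exceptional event the retained pairs contribute $o(p\gamma)$ to the risk, because $\mathrm E(S_{ij}-R_{ij})^4\le C/n^2$.

A retained pair has loss $(S_{ij}-R_{ij})^2$. Retained pairs that are distant, or close and noisy, contribute $o(p\gamma)$ by the bounds above. Any other retained pair has $|R_{ij}|\ge\delta\sqrt\gamma/2$, and so has loss at most $\min(R_{ij}^2,\delta^2\gamma)$.

A discarded pair has loss $R_{ij}^2$. Those with $s_{ij}^{(m)}\le(1+2\varepsilon)\gamma$ give the first term of the bound. Those with $|R_{ij}|\le2\delta\sqrt\gamma$ cost at most $4\min(R_{ij}^2,\delta^2\gamma)$ each. Every other pair is discarded with probability at most $Cp^{-c}$, and $\|R-I\|^2\le p^{1+o(1)}\gamma$. This proves the first bound.

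*The second bound.* Let $t=(1+2\varepsilon)\gamma$. Among the refinements of $P$, take a minimizer $Q$ of $F_t$ with the most blocks. Its nonsingleton blocks have size at most $m$ and $\kappa>t$, so $Q$ separates every pair with $s^{(m)}_{ij}\le t$. By Lemma 3.2(iv), $g_t(Q)\le C\eta p\gamma$. Lemma 3.2(ii) with $u=(1+3\varepsilon)\gamma$ now bounds the first sum by $\Psi(u)+C\eta p\gamma/\varepsilon$. The second sum is at most $(m\delta^2+\eta)p\gamma$. ∎

### A.10 Proof of Theorem 4

The expected number of pairs that lie within blocks of two different layers is $O(1)$. A block containing no such pair has the same submatrix in $R$ as in its own layer. For pairs in that block, $s^{(m)}_{ij}$ computed in $R$ is thus at least their strength in the layer. The matrix $R$ has at most $Jmp$ nonzero off-diagonal entries, and it satisfies Conditions 3.1 and 3.2 uniformly in the permutations. Theorem 3 gives the upper bound.

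For the lower bound, let $A_l$ be the restriction of $R^{(l)}-I$ to pairs whose strength in that layer is at most $(1-\varepsilon)\gamma$. Reveal all permutations except $\pi_l$, and put $H=R-(R^{(l)}-I)^{\pi_l}$. This matrix is now known, and it is within $O(\sqrt\gamma)$ of $I$ in operator norm. The rows of $XH^{-1/2}$ have covariance
$$I+H^{-1/2}(R^{(l)}-I)^{\pi_l}H^{-1/2}.$$
Its squared distance from $(R^{(l)})^{\pi_l}$ is $O(p\gamma^2)=o(p\gamma)$, uniformly in all the permutations. Lemma 3.6 applies. Averaging over the revealed permutations and using Jensen's inequality, we obtain $\mathrm E\|\mathrm E[A_l^{\pi_l}\mid X]\|^2=o(p\gamma)$.

Let $A=\sum_lA_l^{\pi_l}$, and let $\check R=\mathrm E[R\mid X]$ be the optimal estimator. Since $\mathrm E\|\check R-I\|^2=O(p\gamma)$, we have $\mathrm E\langle\check R-I,A\rangle=o(p\gamma)$. Inner products between different layers have mean $O(\gamma)$. Therefore
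$$\mathrm E\|R-\check R\|^2\ge2\,\mathrm E\langle R-\check R,A\rangle-\mathrm E\|A\|^2=\sum_l\|A_l\|^2-o(p\gamma).\qquad∎$$

### A.11 Proof of Proposition 5

Let $\zeta$ be the function applied to each pair of columns. Every pair counted in the sum has $R_{ij}^2\le2\gamma$, so the sum is at most $p^{1+o(1)}\gamma$. We may therefore assume that the risk is at most $p^{1+\varepsilon/8}\gamma$. At least $p^2/2$ ordered pairs are independent, so $\mathrm E_0\zeta^2\le2p^{-1+\varepsilon/8}\gamma$, where $\mathrm E_0$ refers to an independent pair.

Take a counted pair with correlation $\rho\ne0$. Its log likelihood ratio against independence has mean at most $(1-\varepsilon)L$ and variance $n\rho^2\le2L$. The event $\mathcal E$ that the ratio is at most $p^{1-\varepsilon/2}$ thus has probability $1-o(1)$, uniformly over these pairs. A change of measure gives $\mathrm E[\zeta^2\mathbf 1_{\mathcal E}]\le2p^{-3\varepsilon/8}\gamma$. Hence
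$$\mathrm E(\zeta-\rho)^2\ge\rho^2\,\mathrm P(\mathcal E)-2|\rho|\,\mathrm E[|\zeta|\mathbf 1_{\mathcal E}]\ge(1-o(1))\rho^2-4p^{-3\varepsilon/16}\gamma .$$
Sum over the at most $p^{1+o(1)}$ such pairs. ∎
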